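# How often must the third player move? Connectivity of many-action games with slow players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic game is connected if it has a pure Nash equilibrium and every non-equilibrium profile has a best-response path to every pure Nash equilibrium. When the number $k$ of actions is large, almost no two-player game is connected, whereas most games with $n\ge3$ players and a pure Nash equilibrium are. We ask how much the additional players have to do. Fix $n\ge 3$, let players 1 and 2 move freely, and count the moves of everybody else. We show that, as $k\to\infty$, a uniformly random connected generic game needs $\log_2\log k$ such moves, up to an error that is bounded in probability, and we determine the asymptotic distribution of this number. For each fixed $r$, we also find the order of the fraction of generic games in which a given profile can reach an equilibrium with at most $r$ such moves. With three players and $r=0,1,2,\dots$, the orders are $k^{-3/2},k^{-1},k^{-1/2},k^{-1/4},k^{-1/8},\dots$.

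## 1 Introduction

Whether myopic play can lead to a pure Nash equilibrium depends on the best-response paths of the game. Johnston, Savery, Scott and Tarbush (2023) call a game *connected* if it has a pure Nash equilibrium and such paths lead from every non-equilibrium profile to every pure Nash equilibrium. Their second paper (2026) treats games with $n$ players and a large number $k$ of actions, where two players behave very differently from three. Among generic games with a pure Nash equilibrium, the connected fraction tends to $0$ if $n=2$. If $n\ge3$, it tends to a constant $1-\zeta_n$, which is already about $0.987$ for $n=3$.

A third player therefore makes equilibria reachable. How often does she have to move? The question matters when some players revise their actions much less readily than others, as with two firms and a regulator. To study it, we let players 1 and 2 move as often as they wish and give the other players a joint budget of $r$ moves.

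We find that, for fixed $n\ge3$, a bounded budget is almost never enough, but a very slowly growing one is. The fraction of games that are connected within the budget rises from $0$ to $1-\zeta_n$ in a window of bounded width around $r=\log_2\log k$, and we compute it throughout the window (Theorem 1). For fixed $r$, the probability that a given profile can reach an equilibrium is of the order of a power of $k$. After an initial phase, each extra move halves the exponent (Theorem 2).

**Roadmap.** Sections 1.1–1.4 contain the model, the results for games, and a discussion of earlier work. Section 2 restates the main results for a random directed graph. Section 3 derives them from six lemmas, which are proved in Sections 4–9. Section 10 treats two variants of the question.

### 1.1 Model

A *game* has player set $[n]=\{1,\dots,n\}$. Each player has action set $[k]$ and a complete and transitive preference relation on the set $[k]^n$ of *profiles*. The game is *generic* if no player is indifferent between two profiles that differ only in her own action. We write $\mathcal G(n,k)$ for the finite set of generic games.

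In a *best-response path*, each profile is obtained from the previous one by a single player switching to her best response. A *pure Nash equilibrium* is a profile at which all players are best-responding.

We call players 1 and 2 *fast* and the others *slow*. The *cost* of a path is the total number of steps taken by slow players. A game is *$r$-connected* if it has a pure Nash equilibrium and every non-equilibrium profile has a path of cost at most $r$ to every pure Nash equilibrium. For $r\ge k^n$, this is the same as being connected.

Throughout, $n\geq 3$ is fixed and $k\to\infty$. Implicit constants may depend on $n$ and on other fixed parameters. Logarithms are natural unless a base is shown.

### 1.2 Results on game connectivity

For $s\in[0,1]$, let $b(s)$ be the unique solution in $[0,1]$ of $b=e^{b-1+(n-2)(s-1)}$, and set
$$f(s)=e^{2(b(s)-1)+(n-3)(s-1)},\qquad g(s)=s^{n-2}b(s)^2 .$$
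Writing $f^{\circ j}$ for the $j$th iterate of $f$, define
$$G(y)=\lim_{j\to\infty}g\Big(f^{\circ j}\big(1-e^{-2^jy}\big)\Big)\qquad(y>0).\tag{1}$$
Let $\eta$ be the solution in $(0,1)$ of $\eta=e^{(n-1)(\eta-1)}$. We will show that $G$ extends to a continuous, strictly increasing function on $[0,\infty]$ with $G(0)=\eta^n$ and $G(\infty)=1$.

**Theorem 1.** *Fix $n\ge3$ and write $y=2^{2n-4-r}\log k$. As $k\to\infty$, uniformly over integers $r\ge0$,*
$$\frac{|\{\Gamma\in\mathcal G(n,k):\Gamma\text{ is $r$-connected}\}|}{|\{\Gamma\in\mathcal G(n,k):\Gamma\text{ has a pure Nash equilibrium}\}|}=\frac{e^{-G(3y)}-e^{-1}}{1-e^{-1}}+o(1).$$
*If the paths are required only from one given profile, the same formula holds with $G(y)$ in place of $G(3y)$. If that profile is required to reach only one pure Nash equilibrium, the fraction is $(1-e^{G(y)-1})/(1-e^{-1})+o(1)$.*

At $y=0$, the right-hand side is the constant $1-\zeta_n$ of Johnston et al. (2026, Theorem 1), so their theorem is the case of an unlimited budget. At $y=\infty$, it is zero. Hence, for a uniformly random connected game in $\mathcal G(n,k)$, the least $r$ for which it is $r$-connected differs from $\log_2\log k$ by an amount that is bounded in probability. Passing from a given starting profile to the worst one replaces $r$ by $r-\log_23$ in the formula, whatever the value of $n$.

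Our second theorem concerns bounded budgets.

**Theorem 2.** *Fix $n\ge3$ and $r\ge0$. The fraction of games in $\mathcal G(n,k)$ in which a given profile has a path of cost at most $r$ to some pure Nash equilibrium is $\Theta(k^{-\alpha_r})$, where*
$$\alpha_r=\begin{cases}(2n-3-r)/2&\text{if } r\le 2n-4,\\ 2^{2n-5-r}&\text{if } r\ge 2n-4.\end{cases}$$

The scale $\log\log k$ is specific to having exactly two fast players.

**Proposition 3.** *Fix $n\ge 3$, and suppose instead that the first $m$ players are fast.*

*(a) If $m\le1$ and $r=o(\log k)$, then the displayed fraction in Theorem 1 tends to $0$.*

*(b) If $3\le m\le n$ and $r\to\infty$, however slowly, then it tends to $1-\zeta_n$.*

### 1.3 Implications for adaptive dynamics

Our paths may be chosen with full knowledge of the game. The lower bounds on cost therefore apply to every dynamic in which one player at a time best-responds, however the order of play is decided. The upper bounds describe the best possible order. We do not claim that a decentralised rule attains them.

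The timing of the slow moves also matters. One natural way to separate time scales is to let the fast players finish adjusting before a slow player acts. Call a profile *settled* if both fast players are best-responding there, or if it lies on a best-response cycle in which only they move.

**Proposition 4.** *Fix $n\ge3$. Allow the slow players any number of moves, but only from settled profiles. The fraction of games in $\mathcal G(n,k)$ in which a given profile can then reach a pure Nash equilibrium is $O(k^{-1/4})$.*

So the slow players need to act very rarely, but in almost all games they must sometimes interrupt the fast ones.

### 1.4 Related work

The closest work is Johnston et al. (2026). We take from it the random graph model, the decomposition into two-player slices, and the Poisson approximation for sinks by a backward exploration. Their proof that long cycles in neighbouring slices can reach each other also uses the fact that a slow move can multiply the number of reachable profiles by about $\sqrt k$. They do not count the slow moves needed to reach an equilibrium. For that we need matching upper and lower bounds on this growth as the slices fill up, and the exact growth exponent from the worst starting profile.

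With two players, the best-response dynamic almost always fails to converge (Amiet, Collevecchio and Hamza, 2021). Heinrich et al. (2023) show that its success probability is asymptotic to $\sqrt{\pi/k}$. For $n$ players moving in cyclic order, they obtain $k^{-(n-1)/2}$ up to a logarithmic factor. Karelas, Lugosi and Zhang (2026) study the cycles of the two-player dynamic.

The mechanism behind the iterated logarithm is known in other settings. Bramson (1978) found it for branching random walks whose zero-cost steps form a critical process. Doubly exponential growth of branching processes with infinite mean goes back to Darling (1970) and Davies (1978). Our Lemma 10 is a result of this kind, proved by the classical construction of a Böttcher function. Van der Hofstad, Hooghiemstra and Znamenski (2007) used such growth to study distances in random graphs. Bhamidi, Durrett and Huang (2024) conjectured a $\log\log$ law for critical first-passage percolation on the configuration model, which we do not address.

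## 2 The random best-response graph

A *line in dimension $i$* is a set of $k$ vertices of $[k]^n$ that agree outside coordinate $i$. Give each line $\ell$ an independent, uniformly random *winner* $w(\ell)\in\ell$. Directing an edge from every other vertex of $\ell$ to $w(\ell)$ produces the graph $\vec L(n,k)$. It is distributed as the best-response graph of a uniformly random game in $\mathcal G(n,k)$. Pure Nash equilibria correspond to *sinks*, the vertices that win all their lines.

Lines in dimensions 1 and 2 are *fast*, and are called *rows* and *columns* respectively. Other lines are *slow*. A *move* from $u$ along a line $\ell\ni u$ ends at $w(\ell)$, which may equal $u$. A *walk* is a sequence of moves, and its *cost* is the number of slow moves. Let $d(u,v)$ be the least cost of a walk from $u$ to $v$, with $d(u,v)=\infty$ if there is none.

A sink $x$ is *$r$-accessible from* $U\subseteq[k]^n$ if $d(u,x)\le r$ for every non-sink $u\in U$.

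**Theorem 5.** *Let $r=r(k)$ satisfy $2^{2n-4-r}\log k\to y\in[0,\infty]$. Either let $U$ consist of one given vertex and put $\theta=1$, or let $U=[k]^n$ and put $\theta=3$. Let $X$ and $Y$ count the sinks that are, and are not, $r$-accessible from $U$. Then $(X,Y)$ converges in distribution to a pair of independent Poisson variables with means $1-G(\theta y)$ and $G(\theta y)$.*

In particular, $\mathbb P(X\ge1,Y=0)\to e^{-G(\theta y)}-e^{-1}$, $\mathbb P(X\ge1)\to1-e^{G(\theta y)-1}$ and $\mathbb P(X+Y\ge1)\to1-e^{-1}$. A given vertex is a sink with probability only $k^{-n}$, so Theorem 1 follows. Uniformity in $r$ is obtained by passing to subsequences.

The next statement is equivalent to Theorem 2.

**Theorem 6.** *For fixed $r$ and any vertex $v$, the probability that some sink $x$ has $d(v,x)\le r$ is $\Theta(k^{-\alpha_r})$.*

## 3 Proofs of Theorems 5 and 6

We explore forwards from the starting vertex for a bounded number of slow moves, and spend the rest of the budget exploring backwards from a sink. This section states the lemmas describing the two explorations and deduces the theorems from them.

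Let $F_t(v)=\{u:d(v,u)\le t\}$, and let $\Lambda_t(v)$ be the set of lines used by walks from $v$ of cost at most $t$. Thus $\Lambda_t(v)$ consists of the fast lines meeting $F_t(v)$ and the slow lines meeting $F_{t-1}(v)$. Also, $F_t(v)$ consists of $v$ and the winners of these lines, so
$$|F_t(v)|/2\le|\Lambda_t(v)|\le n|F_t(v)|.\tag{2}$$

We will see that one slow move turns a reachable set of size $k^{n-1-\alpha}$ into one of size $k^{n-1-\varphi(\alpha)}$, where $\varphi(\alpha)=\max\{\alpha-1/2,\alpha/2\}$. For $0<a\le1/2$, we therefore define
$$\alpha_t(a)=\varphi^{\circ t}(n-1-a)=\begin{cases}n-1-a-t/2&\text{if }t\le2n-4,\\(1-a)2^{2n-4-t}&\text{if }t\ge2n-4.\end{cases}$$
Note that $\alpha_t=\alpha_t(1/2)$.

**Lemma 7.** *Let $v$ be a vertex.*

*(a) For $3\le L\le\sqrt k$, we have $\mathbb P(|F_0(v)|\le L)=\Theta(L^4/k^2)$.*

*(b) For fixed $t\ge0$, we have $\mathbb E|F_t(v)|=\Theta(k^{n-1-\alpha_t})$.*

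The worst starting vertices need one slow move to reach even $k^{1/4}$ vertices. This is the source of the factor $3$.

**Lemma 8.** *(a) Fix $0<a<1/4$. With high probability, every non-sink $v$ has some $u\in F_1(v)$ with $|F_0(u)|>k^a$.*

*(b) Fix $t\ge1$ and $\alpha<\alpha_{t-1}(1/4)$. With high probability, some non-sink $v$ has $|F_t(v)|\le k^{n-1-\alpha}$.*

A *backward exploration* from a sink $x$ begins with the $n$ lines through $x$ marked as *found*. At each step we *process* a found line $\ell$, chosen according to what has been seen so far. This means revealing which unfound lines have their winner on $\ell$. These lines become found and are the *children* of $\ell$. The following holds at every stage.

> $(*)$ Given the exploration so far, the winners of the unfound lines are independent. Each is uniform among the vertices of its line that lie on no processed line.

A value of coordinate $i$ is *used* if the winner of some found line has that $i$th coordinate. The exploration is *clean* if, whenever a line in dimension $i$ is processed, the winners of its children have distinct, previously unused $i$th coordinates. A *target* is an unprocessed row whose parent is slow.

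We compare the exploration with a random forest $\mathbb T$, whose individuals we also call lines. It has one root in each dimension. Each line has independent $\mathrm{Poi}(1)$ numbers of children in each of the other $n-1$ dimensions, so $\mathbb T$ is finite with probability $\eta^n$. Set $K=k^{1/10}$.

**Lemma 9.** *Fix $h$. Take $h$ vertices that differ pairwise in every coordinate, and condition on their being sinks. Run a joint backward exploration from them, following a rule that depends only on the forest found so far and the dimensions of its lines. Stop if more than $K$ lines have been found. This can be coupled with the same exploration of $h$ independent copies of $\mathbb T$ so that, with high probability, it is clean and the two forests agree.*

The *depth* of a found line is its number of slow proper ancestors. The *$j$-exploration* runs through $i=0,\dots,j$. For each $i$, it processes fast lines of depth $i$ until none is left, and then processes the slow lines of depth $i$. This is Dijkstra's algorithm with weights 0 and 1. It therefore processes exactly the lines $\ell$ with $d(w(\ell),x)\le j$, and it finds exactly the lines whose winner lies on one of these. We write $\mathcal T_j(x)$ for the set of lines found.

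**Lemma 10.** *The limit (1) exists, and $G$ has the properties stated in Section 1.2. If the $j$-exploration of $\mathbb T$ finds $T_j$ lines and ends with $R_j$ targets, then for every $y>0$,*
$$\lim_{j\to\infty}\mathbb P\big(T_j\le e^{2^jy}\big)=\lim_{j\to\infty}\mathbb P\big(R_j\le e^{2^jy}\big)=G(y).$$

The last two lemmas say when the forward and backward explorations meet. Given a rule for exploring backwards, call a sink *$\beta$-rich* if its exploration is clean, finds at most $K$ lines, and ends with at least $k^\beta$ targets.

**Lemma 11.** *Fix $a\in[1/5,1/2]$, $t\ge2n-3$ and $\beta>\alpha_t(a)$, and take any exploration rule. With high probability, for every $\beta$-rich sink $x$ and every vertex $u$ with $|F_0(u)|\ge k^a$, some target of $x$ belongs to $\Lambda_t(u)$.*

**Lemma 12.** *Fix $t\ge1$ and $\beta<\alpha$. Let $U\subseteq[k]^n$ and $j=j(k)\ge0$ be deterministic. Suppose that, with high probability, $U$ contains a non-sink $v$ with $|F_t(v)|\le k^{n-1-\alpha}$. Then, with high probability, no sink $x$ with $|\mathcal T_j(x)|\le k^\beta$ is $(t+j+1)$-accessible from $U$.*

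*Proof of Theorem 6.* Let $N$ be the number of sinks in $F_r(v)$, and let $V$ be the union of the lines in $\Lambda_r(v)$. Conditioning on $x$ being a sink amounts to overwriting the winners of the lines through $x$. This does not affect a walk until it first uses such a line. Hence $d(v,x)\le r$ after the overwriting if and only if $x\in V$ before it, and
$$\mathbb EN=k^{-n}\,\mathbb E|V|.\tag{3}$$
Since $k|\Lambda_r(v)|/n\le|V|\le k|\Lambda_r(v)|$, Lemma 7(b) and (2) give $\mathbb EN=\Theta(k^{-\alpha_r})$.

Two distinct sinks cannot share a line. If $x$ and $x'$ share no line and both lie in $F_r(v)$ after their lines are overwritten, then at least one of them was in $V$. So $\mathbb E[N(N-1)]\le2\,\mathbb EN$. By the Cauchy–Schwarz inequality, $\mathbb EN/3\le\mathbb P(N\ge1)\le\mathbb EN$. ∎

*Proof of Theorem 5.* First suppose that $0<y<\infty$. Fix $\delta\in(0,1)$, and fix $t\ge2n-2$ so large that $\alpha:=\theta2^{2n-5-t}<1/20$. Put $j=r-t-1$. Then $j\to\infty$ and
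$$k^\alpha=\exp\big(2^j(\theta y+o(1))\big).$$
Run the $j$-exploration from each sink. Call a sink *rich* if it is $(1+\delta)\alpha$-rich, and *poor* if $|\mathcal T_j(x)|\le k^{(1-\delta)\alpha}$.

We claim that, with high probability, all rich sinks and no poor sinks are $r$-accessible from $U$. Note that the winner of a target can reach its sink at cost $j+1$.

- If $U=\{v\}$, then $\alpha=\alpha_t(1/2)$. For rich sinks, apply Lemmas 7(a) and 11 with $a$ slightly less than $1/2$. For poor sinks, Lemma 7(b) gives $|F_t(v)|\le k^{n-1-(1-\delta/2)\alpha}$ with high probability, and Lemma 12 applies.
- If $U=[k]^n$, then $\alpha=\alpha_{t-1}(1/4)$. For rich sinks, spend one slow move as in Lemma 8(a), with $a$ slightly less than $1/4$. Then apply Lemma 11 with $t-1$ in place of $t$. For poor sinks, apply Lemmas 8(b) and 12 with exponent $(1-\delta/2)\alpha$.

This proves the claim. The expected number of sinks is 1, and $R_j\le T_j$. So, by Lemmas 9 and 10, the expected number of sinks that are neither rich nor poor is at most $\varepsilon+o(1)$, where
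$$\varepsilon=G\big((1+\delta)\theta y\big)-G\big((1-\delta)\theta y\big)+1-G\big(\theta y/(10\alpha)\big).$$
Let $X'$ and $Y'$ count the sinks with $|\mathcal T_j(x)|>k^\alpha$ and $|\mathcal T_j(x)|\le k^\alpha$ respectively. We have shown that $\mathbb P\big((X,Y)\ne(X',Y')\big)\le\varepsilon+o(1)$.

Now consider a joint factorial moment of $(X',Y')$ of orders $h_1$ and $h_2$. It is a sum over tuples of $h_1+h_2$ distinct vertices. Tuples in which two vertices agree in some coordinate contribute $O(1/k)$. For any other tuple, apply Lemma 9, stopping the exploration from each sink once it has found more than $k^\alpha$ lines. With high probability, fewer than $K$ lines are found in total. In a clean exploration, winners found from different sinks differ in every coordinate, so each sink is explored just as it would be alone. The moment therefore tends to $(1-G(\theta y))^{h_1}G(\theta y)^{h_2}$, and $(X',Y')$ has the required limit. We can make $\varepsilon$ arbitrarily small by taking $\delta$ small and $t$ large, so $(X,Y)$ has the same limit.

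For $y\in\{0,\infty\}$, pass to a subsequence along which the fractional part of $\log_2\log k$ converges. We may then compare $r$ with budgets whose limit $y'\in(0,\infty)$ is as large or as small as we please. If $y=\infty$, monotonicity in the budget gives $X\to0$ in probability, while $X+Y$ converges to $\mathrm{Poi}(1)$.

If $y=0$, then $Y$ is eventually at most its counterpart for $y'$. For a lower bound, call a sink *$M$-isolated* if a backward exploration that processes every found line finds at most $M$ lines. Such a sink can be reached from at most $Mk$ vertices. By symmetry, a given vertex can reach one with probability at most $Mk^{1-n}$. So, with high probability, $Y$ is at least the number of $M$-isolated sinks. By the moment argument above, that number is asymptotically Poisson with mean $\mathbb P(|\mathbb T|\le M)$. As $M\to\infty$ and $y'\to0$, the limiting means of both bounds tend to $\eta^n$. Hence $(X,Y)$ agrees with its counterpart for $y'$ with probability arbitrarily close to 1, and the result follows. ∎

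## 4 Probabilistic preliminaries

We use the following standard facts.

- **Chernoff's bound.** If $X$ is a sum of independent Bernoulli variables and has mean $\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$. By stochastic domination, this also holds with $\mu=hp$ for the number of successes in $h$ trials, each of which succeeds with conditional probability at least $p$.
- **The Paley–Zygmund inequality.** If $X\ge0$, then $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.
- **Poisson approximation** (Le Cam, 1960). A sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum p_i^2+|1-\sum p_i|$ of $\mathrm{Poi}(1)$.
- **The method of moments** (Bollobás, 2001, Theorem 1.23). Suppose that, for all $h_1,h_2$, the joint factorial moment of those orders of a pair of counts tends to $\mu_1^{h_1}\mu_2^{h_2}$. Then the pair converges in distribution to independent Poisson variables with means $\mu_1$ and $\mu_2$.

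## 5 The backward exploration grows doubly exponentially

*Proof of Lemma 9.* Suppose that at most $K$ lines have been found, and that we process a line $\ell$ in dimension $i$. By $(*)$, the unfound lines meeting $\ell$ become its children independently, each with probability at most $1/(k-K)$.

All but at most $K$ vertices of $\ell$ have an unused $i$th coordinate. Such a vertex lies on no found line other than $\ell$. So each of its other lines becomes a child with probability at least $1/k$. The vector of numbers of children in the $n-1$ other dimensions is therefore within total variation distance $O(K/k)$ of a vector of independent $\mathrm{Poi}(1)$ variables.

The probability that a child is attached at a vertex with a used $i$th coordinate, or that two children are attached at the same vertex, is also $O(K/k)$. There are at most $K$ steps, and $K^2/k\to0$. ∎

The fast lines alone form a critical branching process. Contracting them leaves a process of slow lines with infinite mean, which we now analyse.

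*Proof of Lemma 10.* A fast line in $\mathbb T$ has $\mathrm{Poi}(1)$ fast children and $\mathrm{Poi}(n-2)$ slow children. So the number of its slow descendants of the same depth is almost surely finite and has generating function $b$. Let $Z_j$ be the number of slow lines of depth $j$. Then $Z_0$ has generating function $g$, and $(Z_j)$ is a Galton–Watson process with offspring generating function $f$. Since $b(\eta)=\eta$, the strictly convex function $f$ has fixed points $\eta$ and $1$, and $g(\eta)=\eta^n$.

Put $\psi(q)=1-f(1-q)$, and let $\chi$ be its inverse on $[0,1-\eta]$. The function $\chi$ is increasing and convex, fixes both endpoints, and satisfies $\chi(q)<q$ between them. In terms of $\xi=1-b(1-q)$, we have
$$(n-2)q=-\log(1-\xi)-\xi,\qquad \psi(q)=1-e^{-2\xi-(n-3)q}.$$
Thus $q$ and $\psi(q)$ are analytic in $\xi$ near $0$, with zeros of orders two and one respectively. It follows that $\chi$ is analytic near $0$, with a zero of order exactly two.

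For $\tau\ge\tau_*:=-\log(1-\eta)$, let $H(\tau)=-\log\chi(e^{-\tau})$. Then
$$H(\tau)=2\tau+O(1),\qquad H'(\tau)=2+O(e^{-\tau}),\qquad H'(\tau)\ge1,$$
where the last inequality comes from convexity. By the first estimate, $2^{-j}H^{\circ j}$ converges uniformly to a continuous function $\Phi$ with $\Phi(\tau_*)=0$ and $\Phi(\tau)=\tau+O(1)$.

If $\tau>\tau_*$, then $H^{\circ j}(\tau)$ tends to infinity, and hence grows exponentially. By the chain rule, the derivative of $2^{-j}H^{\circ j}$ is then bounded away from zero on $[\tau,\infty)$, uniformly in $j$. So $\Phi$ is strictly increasing and maps $[\tau_*,\infty)$ onto $[0,\infty)$.

If $\Phi(\tau_1)<y<\Phi(\tau_2)$, then $H^{\circ j}(\tau_1)<2^jy<H^{\circ j}(\tau_2)$ for large $j$, which gives $e^{-\tau_2}<\psi^{\circ j}(e^{-2^jy})<e^{-\tau_1}$. Therefore (1) exists and
$$G(y)=g\big(1-e^{-\Phi^{-1}(y)}\big).$$
The stated properties of $G$ follow.

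Equation (1) says that $\mathbb E\big[(1-e^{-2^jy})^{Z_j}\big]\to G(y)$. Hence, whenever $0<y'<y<y''$, every limit point of $\mathbb P(Z_j\le e^{2^jy})$ lies between $G(y')$ and $G(y'')$. By continuity, $\mathbb P(Z_j\le e^{2^jy})\to G(y)$. Given $Z_j$, the variable $R_j$ has distribution $\mathrm{Poi}(Z_j)$, so the same limit holds for $R_j$.

It remains to compare $T_j$ with $Z_j\le T_j$. Let $m=e^{2^jy}$ and $C=2/(1-\eta)$. Each slow line has descendants at all depths with probability $1-\eta$. By stopping at the first $i$ with $Z_i\ge Cm$, we see that
$$\mathbb P\big(Z_j\le m,\ \max_{i\le j}Z_i\ge Cm\big)\to0.$$
So, outside an event of probability $o(1)$, $Z_j\le m$ implies that at most $M=C(j+1)m$ slow lines are processed. Each processed fast line has an independent $\mathrm{Poi}(n-2)$ number of slow children, all of which are processed. By the law of large numbers, outside a further event of probability $o(1)$, at most $2M$ fast lines are processed and $T_j\le4nM$. Since $\log(4nM)=2^jy+O(\log j)$, the continuity of $G$ completes the proof. ∎

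## 6 How far the fast players can go

A *slice* is a set of $k^2$ vertices obtained by fixing coordinates $3,\dots,n$. For a fast line $\ell$, let $\sigma(\ell)$ be the other fast line through $w(\ell)$. The *orbit* of a set of fast lines is its closure under $\sigma$. A *run* starts at an unrevealed fast line $\ell$ and reveals the winners of $\ell,\sigma(\ell),\sigma^2(\ell),\dots$, ending when the next line has already been revealed.

**Lemma 13.** *Suppose that winners are revealed one at a time, adaptively, and that fast lines are revealed only in complete runs. In a slice $S$, let $A_S$, $B_S$ and $J_S$ count the revealed rows, the revealed columns and the runs. Then $\mathbb E[A_SB_S]=k\,\mathbb EJ_S$. If $J$ is the expected total number of runs, the expected number of fast lines revealed is*
$$O\big(\min\{\sqrt k\,J,\sqrt{k^{n-1}J}\}\big).\tag{4}$$
*The bound (4) remains true if all expectations are conditioned on an initial part of the process that reveals at most $2\sqrt k$ fast lines.*

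*Proof.* Revealing a row of $S$ increases $A_SB_S$ by the current value of $B_S$, and it ends a run with probability $B_S/k$. The corresponding statement holds for columns. Thus $A_SB_S-kJ_S$ is a martingale when $J_S$ counts completed runs, which gives the identity.

Runs alternate between rows and columns, so at the end $|A_S-B_S|\le\min\{J_S,k\}$. Hence
$$\mathbb E\sum_S(A_S+B_S)^2\le\mathbb E\sum_S(4A_SB_S+kJ_S)=5kJ.$$
The expected number of slices containing a run is at most $\min\{J,k^{n-2}\}$, so (4) follows from the Cauchy–Schwarz inequality. In the conditional version, the initial value of $\sum_S4A_SB_S$ adds at most $4k$ to the right-hand side. If that value is non-zero then $J\ge1$, so (4) still holds. ∎

To reveal $\Lambda_0(v)$, make runs from the row and the column through $v$, skipping a line if it has already been revealed. To pass from $\Lambda_t(v)$ to $\Lambda_{t+1}(v)$, reveal the slow lines meeting $F_t(v)$ and make runs from the row and column through each of their winners. Altogether, $\Lambda_{t+1}(v)$ takes at most $2n|F_t(v)|$ runs and contains at most $n|F_t(v)|$ slow lines. Write $N_t=\mathbb E|F_t(v)|$, and note that $N_t=O(k^{n-1})$. Lemma 13 gives $N_0=O(\sqrt k)$ and
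$$N_{t+1}=O\big(\min\{\sqrt k\,N_t,\sqrt{k^{n-1}N_t}\}\big).\tag{5}$$
This proves the upper bound in Lemma 7(b). For $t\ge1$, (5) also holds conditionally on the winners of $\Lambda_1(v)$, provided that $|F_1(v)|\le\sqrt k$.

Suppose now that we reveal the orbit of a set $I$ of fast lines by runs from its members. Say that the revelation of $\ell$ is *wasted* if $\sigma(\ell)$ is in $I$ or has already been revealed. Each line of the orbit outside $I$ arises from exactly one unwasted revelation. So exactly $|I|$ revelations are wasted, and the last revelation is one of them.

*Proof of Lemma 7(a).* Let $I$ consist of the two fast lines through $v$. Its orbit is $\Lambda_0(v)$, and the process ends at the second wasted revelation.

The lines revealed before step $i$ form at most two alternating sequences. So step $i$ is wasted with conditional probability at most $i/k$, and at least $\max\{1,(i-3)/2\}/k\ge i/(5k)$. Comparison with independent trials gives $\mathbb P(|\Lambda_0(v)|\le m)=\Theta(m^4/k^2)$ for $2\le m\le2\sqrt k$. Finally, $|F_0(v)|-1\le|\Lambda_0(v)|\le2|F_0(v)|$. ∎

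**Lemma 14.** *Fix $\gamma>0$, and let $\mathcal O$ be the orbit of $s\ge1$ given columns of a slice.*

*(a) Each row of the slice belongs to $\mathcal O$ with probability $\Omega(\sqrt{s/k})$.*

*(b) Let $D$ be a set of at least $\gamma k^2$ vertices of the slice. With probability $\Omega(1)$, there are $\Omega(\sqrt{sk})$ rows in $\mathcal O$ whose winners lie in $D$.*

*Proof.* By discarding columns, we may assume that $s\le k/100$. Let $\mathcal O$ contain $A$ rows and $B$ columns. Then $A\le B\le A+s$, so Lemma 13 gives $\mathbb EA^2\le sk$.

Put $M=\lfloor\sqrt{sk}/2\rfloor\ge2s$. Revelation $i$ is wasted with conditional probability at most $(s+i)/k$. So the expected number of wasted revelations among the first $M$ is at most $2M^2/k\le s/2$. With probability at least $1/2$, we therefore have $A+B>M$, and hence $A\ge M/4$. Thus $\mathbb EA=\Omega(\sqrt{sk})$. By symmetry, each row lies in $\mathcal O$ with probability $\mathbb EA/k$, which proves (a).

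Whether a row belongs to $\mathcal O$ does not depend on its own winner. So the number of rows counted in (b) has mean $|D|\,\mathbb EA/k^2\ge\gamma\,\mathbb EA$. It is at most $A$, and (b) follows from the Paley–Zygmund inequality. ∎

## 7 A few slow moves reach every slice

We now show that the growth allowed by (5) does occur. For $i\ge3$, a *stack in dimension $i$* is obtained by fixing all coordinates except $1$, $2$ and $i$. It is a union of $k$ slices, and also a union of $k^2$ slow lines.

**Lemma 15.** *Fix $\gamma>0$ and consider a stack.*

*(a) Take $m$ of its slow lines and one of its slices. With probability at least $1-e^{-m/(16k)}$, more than $m/(4k)$ columns of the slice contain the winner of one of these lines.*

*(b) Take $m$ of its slow lines and at least $\gamma k$ of its slices. With probability $1-e^{-\Omega(\min\{m,k\})}$, the winners of the lines occupy $\Omega(\min\{m,k\})$ of these slices.*

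*(c) Mark $s$ columns in each of $h$ of its slices, and let $\mathcal D$ be a set of at least $\gamma k^2$ of its slow lines. With probability $1-e^{-\Omega(h)}$, there are $\Omega(h\sqrt{sk})$ lines in $\mathcal D$ that contain the winner of a row in the orbit of the marked columns.*

*Proof.* (a) A column meeting $m'\le k$ of the lines contains one of their winners with probability $1-(1-1/k)^{m'}\ge m'/(2k)$. These events are independent for different columns, so Chernoff's bound applies.

(b) Reveal $\min\{m,\lceil\gamma k/2\rceil\}$ of the winners in turn. Each occupies a new slice of the given set with conditional probability at least $\gamma/2$.

(c) Reveal the fast lines one slice at a time. If half of the lines in $\mathcal D$ are ever met, we are done, since $h\sqrt{sk}\le k^2$. Until then, Lemma 14(b) shows that each slice contributes $\Omega(\sqrt{sk})$ new lines with conditional probability $\Omega(1)$. ∎

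**Lemma 16.** *Fix $0<a\le1/2$, $\gamma>0$ and $t\ge2n-5$. Let $u$ be a vertex, let $\Pi$ be a stack in dimension 3, and let $\mathcal S$ be a set of at most $\sqrt k$ slices, none containing $u$. Condition on the winners of the fast lines in the slice of $u$, and suppose that $|F_0(u)|\ge\gamma k^a$. Then the following hold with probability $1-e^{-\Omega(k^a)}$.*

*(a) The stack $\Pi$ contains $\Omega(k^{2-\alpha_t(a)})$ vertices of $F_t(u)$.*

*(b) If $t\ge2n-4$, then in every slice of $\Pi$ there are $\Omega(k^{1-\alpha_t(a)})$ columns containing a vertex that $u$ can reach at cost at most $t+1$, without using a fast line in any slice of $\mathcal S$.*

*Proof.* We reserve fresh slices and fresh slow lines for each round. Choose disjoint sets $I_{2n-5},\dots,I_t\subseteq[k]$, each of size $\Omega(k)$, that avoid the third coordinates of $u$ and of the slices in $\mathcal S$. Apart from the slice of $u$, we will use fast lines only in slices whose third coordinate lies in one of these sets. Also choose disjoint sets $\mathcal D_{2n-5},\dots,\mathcal D_t$, each consisting of $\Omega(k^2)$ slow lines of $\Pi$ that miss $F_0(u)$. This is possible because $|F_0(u)|\le2k+1$.

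First reveal the lines in dimension 3 that meet $F_0(u)$. By Lemma 15(b), we reach $\Omega(k^a)$ of the hyperplanes $\{x_3=z\}$ with $z\in I_{2n-5}$, at cost 1.

Within each such hyperplane, we try to walk into $\Pi$ by correcting coordinates $4,\dots,n$ in turn. Suppose that coordinate $i$ is wrong and that the fast lines of the current slice are unrevealed. Work in the stack in dimension $i$ through this slice. Call its slice with the correct $i$th coordinate the *destination*, and split its slow lines into two halves. Each of the following steps succeeds with conditional probability $\Omega(1)$.

1. By Lemma 15(c) with $h=s=1$, fast moves take us to $\Omega(\sqrt k)$ lines of the first half.
2. By Lemma 15(b), their winners occupy $\Omega(\sqrt k)$ slices other than the current slice and the destination.
3. By Lemma 15(c), fast moves in these slices take us to $\Omega(k)$ lines of the second half.
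4. By Lemma 15(a), one of these lines has its winner in the destination.

This costs two slow moves and leaves the fast lines of the destination unrevealed. Any later stack meets the present one at most in the destination. So, with probability $\Omega(1)$, we enter $\Pi$ at a further cost of at most $2(n-3)$. The attempts in different hyperplanes are independent, and they reveal no line contained in $\Pi$.

Thus, with probability $1-e^{-\Omega(k^a)}$, we reach $\Omega(k^a)$ unrevealed slices of $\Pi$ at total cost at most $2n-5$. By Lemma 15(c), fast moves then take us to $\Omega(k^{a+1/2})=\Omega(k^{2-\alpha_{2n-5}(a)})$ lines of $\mathcal D_{2n-5}$.

Suppose inductively that $i<t$ and that, at cost at most $i$, we have reached $\Omega(k^{2-\alpha})$ lines of $\mathcal D_i$, where $\alpha=\alpha_i(a)$. Reveal their winners, and consider the slices of $\Pi$ with third coordinate in $I_{i+1}$.

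- If $i=2n-5$, then $\alpha\ge1$. By Lemma 15(b), we reach $s=1$ column in each of $h=\Omega(k^{2-\alpha})$ of these slices.
- If $i>2n-5$, then $\alpha\le1-a$. By Lemma 15(a) and a union bound, we reach $s=\Omega(k^{1-\alpha})$ columns in all $h=\Omega(k)$ of them.

In both cases, Lemma 15(c) takes us to $\Omega(h\sqrt{sk})=\Omega(k^{2-\varphi(\alpha)})$ lines of $\mathcal D_{i+1}$. The round fails with probability $e^{-\Omega(k^a)}$. This proves (a). One further application of Lemma 15(a), to the lines reached in $\mathcal D_t$, proves (b). ∎

*Proof of the lower bound in Lemma 7(b).* By Lemma 7(a), if $\gamma$ is small then $|F_0(v)|\ge\gamma\sqrt k$ with probability at least $1/2$. For $t\ge2n-5$, apply Lemma 16(a) with $a=1/2$ and sum over the $k^{n-3}$ stacks in dimension 3. For smaller $t$, (5) gives $N_t=\Omega(k^{-(2n-5-t)/2}N_{2n-5})=\Omega(k^{(t+1)/2})$, as required. ∎

## 8 The worst starting vertices

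Given $a\in(0,1/2)$, call a vertex $u$ *short* if $|F_0(u)|\le k^a$. This depends only on the fast lines in the slice of $u$. By Lemma 7(a), it has probability $p=\Theta(k^{4a-2})$. The exponent $1/4$ is the value of $a$ at which $p$ has order $1/k$.

*Proof of Lemma 8(a).* Here $p=o(1/k)$. Fix $v$. We bound the probability that $v$ is a non-sink and every vertex of $F_1(v)$ is short.

Reveal the fast lines in the slice of $v$. There are $(n-2)|F_0(v)|$ slow lines meeting $F_0(v)$. Take a bounded number $q$ of them and reveal them in turn, following each by the fast lines in the slice of its winner. Each winner lies in a previously seen slice with probability $O(1/k)$. Otherwise, it is short with conditional probability $p$. So all $q$ winners are short with probability $O(k^{-q})$. There are three cases.

- If $|F_0(v)|>n$, take $q=n+1$. This case contributes $O(k^{-n-1})$.
- The case $2\le|F_0(v)|\le n$ has probability $O(k^{-2})$ by Lemma 7(a). Taking $q=2(n-2)$, it contributes $O(k^{-2n+2})=O(k^{-n-1})$.
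- The case $|F_0(v)|=1$ has probability $k^{-2}$. As $v$ is not a sink, some slow line through $v$ must have a short winner other than $v$. Summing over the choices of this line and revealing it first, we get a contribution of $O(k^{-2}\cdot p\cdot k^{-(n-3)})=o(k^{-n})$.

A union bound over the $k^n$ vertices finishes the proof. ∎

*Proof of Lemma 8(b).* Choose $a\in(1/4,1/2)$ with $\alpha_{t-1}(a)>\alpha$, so that $kp\to\infty$. Call $v$ *remote* if it wins all its lines except the one in dimension 3, and the winner $u$ of that line is short. A remote vertex is a non-sink with $F_1(v)=\{v\}\cup F_0(u)$. The expected number of remote vertices is at most $kp$.

By the conditional form of (5), $\mathbb E\big[|F_t(v)|\bigm|v\text{ is remote}\big]=O(k^{n-1-\alpha_{t-1}(a)})$. So the expected number of remote vertices with $|F_t(v)|>k^{n-1-\alpha}$ is $o(kp)$. It therefore suffices to show that there are $\Omega(kp)$ remote vertices with high probability.

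For $z=1,\dots,\lfloor k/4\rfloor$ in turn, make the following trial, abandoning it if any step fails.

1. Reveal the lines contained in the hyperplane $\{x_3=z\}$. The number of its vertices that win all $n-1$ of their lines there has mean 1 and second moment at most 2. So there is such a vertex with probability at least $1/2$.
2. Choose one of them, $v$, uniformly at random. By symmetry, $v$ is uniform in the hyperplane. So its line in dimension 3 is unrevealed with probability at least $1/2$.
3. Reveal the winner $u$ of this line. With probability at least $1/2$, its third coordinate exceeds $k/4$ and has not occurred in an earlier trial.
4. Reveal the fast lines in the slice of $u$. Then $u$ is short with probability $p$.

Each trial produces a new remote vertex with conditional probability at least $p/8$. Chernoff's bound completes the proof. ∎

## 9 When the two explorations meet

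*Proof of Lemma 11.* Write $\alpha=\alpha_t(a)\le2/5$, so that $\alpha_{t-1}(a)=2\alpha$. Let $u$ be a vertex and let $\mathcal S$ be a set of at most $K$ slices, none containing $u$. Call a column *available* if $u$ can reach one of its vertices at cost at most $t$, without using a fast line in a slice of $\mathcal S$. Let $E(u,\mathcal S)$ be the event that every slice has at least $ck^{1-2\alpha}$ available columns, where $c>0$ is a small constant.

There are $e^{O(K\log k)}$ choices of $u$, $\mathcal S$ and a stack, and $K\log k=o(k^a)$. By Lemma 16(b), with high probability $E(u,\mathcal S)$ holds for all pairs $(u,\mathcal S)$ with $|F_0(u)|\ge k^a$.

Now fix $x$ and $u$, and condition on an exploration showing that $x$ is a $\beta$-rich sink. We claim that each target is the only found line contained in its slice. Suppose that its parent is in dimension $i\ge3$. When the target was found, its $i$th coordinate was unused and differed from those of its siblings. Every later winner agrees with the winner of its parent except in one coordinate, where it takes an unused value. The target is never processed, so no other found line has a winner with this $i$th coordinate. This proves the claim.

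Let $\mathcal S$ be the set of slices of the targets, omitting the slice of $u$. Condition further on the winners of all lines other than the fast lines in these slices. This determines the available columns. Suppose that $E(u,\mathcal S)$ holds.

By $(*)$, the slices of $\mathcal S$ are independent. By the claim, each processed line meets each of them at most once. So, in each of these slices, the fast lines other than the target have independent uniform winners, conditioned to avoid a set of at most $K$ vertices. The conditioning event has probability at least $1-2K/k$.

Whether the target lies in the orbit of the available columns does not depend on its own winner. By Lemma 14(a), it does so with probability at least $\Omega(k^{-\alpha})-2K/k=\Omega(k^{-\alpha})$. The probability that $E(u,\mathcal S)$ holds but no target belongs to $\Lambda_t(u)$ is therefore at most $\exp(-\Omega(k^{\beta-\alpha}))$. A union bound over $x$ and $u$ finishes the proof. ∎

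In Lemma 12, the starting vertex may depend on the whole graph. We deal with this by choosing it first, and then planting an independent sink together with its exploration.

*Proof of Lemma 12.* Choose $x$ uniformly at random, and condition on its being a sink. The expected number of sinks violating the conclusion equals the probability that $x$ violates it. We show that this probability tends to zero.

Sample $x$ and the outcome of its $j$-exploration, and write $\mathcal T=\mathcal T_j(x)$. Independently, sample an unconditioned family of winners $\omega$. Form a new family $\omega'$ as follows.

- Give the lines of $\mathcal T$ the winners prescribed by the exploration.
- If any other line has its $\omega$-winner on a processed line, resample that winner uniformly from the vertices allowed by $(*)$.
- Leave all remaining winners unchanged.

By $(*)$, the pair $(x,\omega')$ has the required distribution. Every altered line has its $\omega$-winner on a line of $\mathcal T$.

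Using $\omega$ alone, choose a non-sink $v\in U$ for which $F=F_t(v)$ has size at most $k^{n-1-\alpha}$. This is possible with high probability. The law of $\mathcal T$ is invariant under relabelling each player's actions. So, for any given vertex, the probability that $|\mathcal T|\le k^\beta$ and the vertex lies on a line of $\mathcal T$ is at most $k^{\beta+1-n}$. By independence, the probability that $|\mathcal T|\le k^\beta$ and some line of $\mathcal T$ meets $F$ is at most $k^{\beta-\alpha}=o(1)$.

Suppose that no line of $\mathcal T$ meets $F$. Then no line of $\Lambda_t(v)$ is altered. So, in $\omega'$, the vertex $v$ is still a non-sink and $F_t(v)=F$. As $x\notin F$, any walk from $v$ to $x$ has at least $t+1$ slow moves. If its cost were at most $t+j+1$, then its $(t+1)$th slow move would start in $F$ and use a line $\ell$ with $d(w(\ell),x)\le j$. Such a line belongs to $\mathcal T$, which is a contradiction. Hence $d(v,x)>t+j+1$. ∎

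## 10 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* (a) The argument for (3) applies to any choice of fast players. A second consecutive move in the same dimension has no effect. So, when $m\le1$, every line usable at cost at most $r$ is used by a walk of length at most $2r+1$. There are at most $n^{2r+2}=k^{o(1)}$ such lines. A given vertex can therefore reach a sink within the budget with probability at most $k^{1-n+o(1)}$.

(b) We keep the terminology of the preceding sections, in which dimensions 1 and 2 are fast. Fix $M$. From each sink, process the first $M$ generations of lines. Then process $\lfloor(\log_2k)/15\rfloor$ further generations, but only the lines in dimensions 1, 2 and 3.

In $\mathbb T$, descent within these three dimensions is a Galton–Watson process with offspring distribution $\mathrm{Poi}(2)$. When $\mathbb T$ is infinite, its generation sizes tend to infinity almost surely. So the probability that the restricted process started from generation $M$ survives tends to $1-\eta^n$ as $M\to\infty$.

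On survival, the size of its $i$th generation divided by $2^i$ almost surely has a positive finite limit (Kesten and Stigum, 1966). Also, each line has probability bounded away from zero of having, within these dimensions, a great-grandchild that is a row with a parent in dimension 3. By the law of large numbers, on survival our exploration finds $k^{1/15+o(1)}$ lines and ends with $k^{1/15+o(1)}$ targets, with high probability.

Recall that $\mathbb P(|\mathbb T|\le M)\to\eta^n$. By Lemma 9, the expected number of sinks that are neither $(1/20)$-rich nor $M$-isolated is therefore at most $\varepsilon_M+o(1)$, where $\varepsilon_M\to0$ as $M\to\infty$.

For large $k$, a connected game has no $M$-isolated sink. Choose $t\ge2n-3$ with $\alpha_t(1/5)<1/20$. By Lemmas 8(a) and 11, with high probability every non-sink can reach every $(1/20)$-rich sink using at most $1+t+M$ moves by players $4,\dots,n$. So the probability that the game is connected but not $r$-connected is at most $\varepsilon_M+o(1)$. Letting $M\to\infty$ proves the result. ∎

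*Proof of Proposition 4.* The settled vertices are the winners of the lines that lie on cycles of $\sigma$. A column lies on such a cycle only if it contains the winner of some row in its orbit. By the proof of Lemma 14 with $s=1$, the expected number of such rows is $\mathbb EA/k\le k^{-1/2}$. The same bound holds with rows and columns exchanged. So the expected number of settled vertices is at most $2k^{n-3/2}$.

Let $\Lambda$ be the set of lines used by permitted walks from the given vertex. Once the runs from a vertex have been made, we know which of the vertices reached are settled. So $\Lambda$ can be revealed as in Section 6, using only slow lines through settled vertices. The expected numbers of runs and of slow lines are both $O(k^{n-3/2})$. Lemma 13 gives $\mathbb E|\Lambda|=O(k^{n-5/4})$.

Now overwrite the winners of the lines through a vertex $x$ to make it a sink. Its two fast lines then form a cycle of $\sigma$ by themselves, so any other vertex that is settled afterwards was settled before. If a permitted walk now reaches $x$, its first use of a line through $x$ shows that $x$ lay on a line of $\Lambda$ before the overwriting. The same is trivially true if $x$ is the starting vertex. As in (3), the expected number of reachable sinks is at most $k^{1-n}\,\mathbb E|\Lambda|=O(k^{-1/4})$. ∎
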